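# Learning Single-Index Models in Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with an unknown smooth link applied to one projection $\langle u,x\rangle$ of $p$ i.i.d. subgaussian covariates, where $\|u\|_\infty$ is small. We give a formula $N(u)$ for the sample size needed to recover $u$ efficiently, index vector by index vector. For every $\gamma>0$, a polynomial-time procedure succeeds with $p^{\gamma}N(u)$ samples. Unless $N(u)$ is already nearly linear in the effective sparsity of $u$, every estimator of polylogarithmic degree fails with $p^{-\gamma}N(u)$ samples. The formula shows that the Gaussian theory is correct in the worst case but is not universal. A link with generative exponent $k\ge2$ has threshold $p^{k/2}$ under Gaussian covariates. If the covariates and the entries of $u$ are both skewed, the threshold becomes $p^{(k+1)/3}$, or $p^{k/3+1/2}$ when $3$ divides $k$, even for $\|u\|_\infty=O(p^{-1/2})$. We also identify exactly the links for which the covariate distribution never matters.

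**Keywords:** Single-index models, non-Gaussian covariates, universality, low-degree estimators, Appell polynomials.

## 1. Introduction

Consider $n$ independent observations from the model
$$x_i\sim\nu^{\otimes p},\qquad y_i=g(\langle u,x_i\rangle)+\zeta_i,\qquad \zeta_i\sim\mathcal N(0,\sigma^2).\tag{1}$$
The unit vector $u\in\mathbb R^p$ is to be estimated. The link $g$ and the standardized distribution $\nu$ are unknown.

For Gaussian $\nu$, Dudeja and Hsu (2018) gave an efficient estimator whose sample size depends on the first nonzero Hermite coefficient of $g$. The efficient sample complexity is now understood to be $p^{\max(1,k/2)}$, where $k$ is the *generative exponent* of the link (Damian et al., 2024). Dudeja and Hsu ended by asking whether central limit arguments extend such estimators to other $\nu$ when $\|u\|_\infty\ll1$. Three things stand in the way of a sharp answer:

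1. The signal that an estimator first sees is polynomially small in $p$. The error in the central limit theorem can be larger than this signal.
2. The known sharp analyses rely on rotation invariance of the covariates.
3. Without rotation invariance, index vectors differ in difficulty, so no single exponent describes the problem.

Our contributions are as follows:

1. We define $N(u)$ from $k$ averaged derivatives of the link and the sorted entries of $u$ (Definition 3). Theorem 5 recovers $u$ in polynomial time from $p^\gamma N(u)$ samples, without knowledge of $g$ or $\nu$.
2. Theorem 6 gives the matching lower bound for low-degree estimators. It applies even when $g$, $\nu$ and the unordered entries of $u$ are known.
3. We evaluate the formula. The worst case is $p^{\max(1,k/2)}$ for every $\nu$ (Corollary 7), but universality fails for individual indices (Theorems 8–10). For example, let $g(z)=z^2e^{-z^2}$, and let $u$ have $p/3$ entries $\sqrt{2/p}$ and $2p/3$ entries $-1/\sqrt{2p}$ in unknown positions. The threshold is $p^2$ for Gaussian or Rademacher covariates, and $p^{5/3}$ for standardized Bernoulli$(1/3)$ covariates.

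### 1.1. Related Work

**Rotation-Invariant Covariates:** The order of degeneracy of Dudeja and Hsu (2018) became the information exponent of Ben Arous et al. (2021). Damian et al. (2024) introduced the generative exponent, with matching statistical query and low-degree bounds. Chen et al. (2026) obtain the rate $s^k$ for $s$-sparse indices with Gaussian covariates. These two papers are the closest to ours, and their exponents are special cases of $N(u)$. Spherically symmetric covariates are treated by Joshi et al. (2025) and by Latourelle-Vigeant and Misiakiewicz (2026).

**Other Covariates:** Ai et al. (2014) analyze a linear estimator under independent subgaussian covariates. Yang et al. (2017) use the score function of a known density. Bruna et al. (2023) treat nearly Gaussian covariates when the information exponent is at most two. Diakonikolas et al. (2026) give robust learners for multi-index classifiers under log-concave laws. None of these determines the sample exponent for general $k$.

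**Universality and Its Limits:** When $n$ is proportional to $p$, message passing behaves identically for Gaussian and other i.i.d. matrices (Bayati et al., 2015). Cornacchia et al. (2025) show that a random mean shift makes index models easy. Our effect needs no shift: the first two moments are exactly Gaussian and $\langle u,x\rangle$ is asymptotically standard normal.

**Sources of the Techniques:** Our iteration descends from the gradient steps of Dudeja and Hsu. Its spectral start uses tensor unfolding, as in Damian et al. (2025). That large entries of $u$ help is known in sparse phase retrieval (Wu and Rebeschini, 2021). Appell expansions come from limit theorems for linear processes (Avram and Taqqu, 1987). The lower bound adapts the cumulant method of Schramm and Wein (2022), together with an estimate for permutations in the spirit of Féray (2018).

### 1.2. Assumptions

We allow any real-valued response whose conditional law depends only on $\langle u,x\rangle$.

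**Assumption 1 (Covariates)** *$\nu$ is subgaussian with mean $0$ and variance $1$.*

**Assumption 2 (Smooth Noisy Link)** *Given $\langle u,x\rangle=z$, the response has density $\ell(z)\ge c>0$ with respect to a fixed probability measure $P_0$. The map $\ell:\mathbb R\to\mathcal H:=L^2(P_0)$ is nonconstant and smooth, with $\sup_z\|\ell^{(j)}(z)\|\le C(j+1)^{Cj}$ for all $j\geq0$.*

This holds in (1) if $\sigma>0$, $g$ is nonconstant and $\|g^{(j)}\|_\infty\le C(j+1)^{Cj}$. Take $P_0\propto\exp(-(|y|+\|g\|_\infty)^2/2\sigma^2)$ and apply the chain rule.

**Assumption 3 (Far from Sparse)** *$\|u\|_\infty\le\delta_0$, a small constant depending on $\nu$, $\ell$ and the target accuracy $\epsilon\in(0,1/4)$.*

For $G\sim\mathcal N(0,1)$ put $\Gamma_j=\mathbb E\,\ell^{(j)}(G)$. The generative exponent is $k=\min\{j\ge1:\Gamma_j\ne0\}$. The link $z^2e^{-z^2}$ has $k=4$ (Damian et al., 2024). Every $k$ occurs: take binary responses with $\mathbb P(y=1\mid z)=\frac12+c\,e^{z^2/2}\frac{d^k}{dz^k}e^{-z^2}$ for small $c>0$.

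**Assumption 4 (Anchors)** *Either $\nu$ has at least $k$ support points, or the $k$ largest $|u_i|$ agree up to a constant factor.*

Assumption 4 is used only in the upper bound.

### 1.3. Notation

**Notation for Constants:** We fix $\nu,\ell,\epsilon$ and $\gamma\in(0,1)$, and let $p\to\infty$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $p$ or $u$. The letter $L$ denotes a fixed power of $\log p$, which may change from line to line.

**Notation for Vectors and Polynomials:** We write $u^{\circ a}$ for the entrywise power and $u_B$ for the restriction to a set $B$. Set
$$Z=\langle u,x\rangle,\qquad \bar u=p^{-1/2}\textstyle\sum_iu_i,\qquad\delta=\max(\|u\|_\infty,p^{-1/4}).$$
The cumulants of $\nu$ are $\kappa_m$. Its orthonormal polynomials are $h_a$, with positive leading coefficients, and $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$.

**Outline:** Section 2 defines $N(u)$. Sections 3 and 4 give the upper and lower bounds, and Section 5 evaluates them. Proofs are in the appendices.

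## 2. Population Moments under Product Measures

Define
$$\Lambda_j=\mathbb E\,\ell^{(j)}(Z)\in\mathcal H,\qquad\lambda_j=\|\Lambda_j\|.$$
For Gaussian $\nu$ we have $\lambda_1=\dots=\lambda_{k-1}=0$. In general $\Lambda_j=\Gamma_j+O(\|u\|_\infty)$ by Fact 1. So $\lambda_k\asymp1$, while the earlier coefficients are small but need not vanish.

Two lemmas replace the orthogonality of Hermite polynomials. The first says that moment tensors are nearly of rank one.

**Lemma 1** *Let $|T|\le1$ and $1\le j=|\alpha|\le k$. Then*
$$\mathbb E[T(y)h_\alpha(x)]=u^\alpha\Big(\sum_{b=0}^{2k}Q_b\,\langle T,\Lambda_{j+b}\rangle+O(\delta^{2k+1})\Big).$$
*Here $Q_b$ is a homogeneous polynomial of degree $b$ in $(u_i)_{\alpha_i>0}$, whose coefficients depend only on $\nu$ and the nonzero entries of $\alpha$. Moreover $Q_0>0$, and $Q_0=1$ if $\alpha\in\{0,1\}^p$.*

The second says that a function whose first averaged derivatives vanish is nearly uncorrelated with functions of other projections.

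**Lemma 2** *Let $1\le J\le L$ and $1/p\le\rho\le1$. Let $u,u'$ be unit vectors with entries bounded by $\rho$, such that $|\langle u^{\circ a},u'^{\circ b}\rangle|\le\rho^{a+b}$ for all $a,b\ge1$. Let $F_1,F_2:\mathbb R\to\mathcal H$ satisfy $\|F_i^{(j)}(z)\|\le L^J(1+|z|)^J$ for $j\le J+3$. If $\mathbb EF_1^{(j)}(Z)=0$ for $0\le j\le J$, then*
$$\big|\mathbb E\langle F_1(\langle u,x\rangle),F_2(\langle u',x\rangle)\rangle\big|\le(L\rho)^J.$$

**Definition 3 (Sample Complexity of $u$)** *Let $m_r$ be the sum of the $r$ largest $u_i^2$. For $\omega<1$, let $t(\omega)$ be the $r$-th largest $|u_i|$, where $r$ is least with $m_r>\omega$. Put*
$$S(\omega)=\sum_{j=1}^k\lambda_j^2\omega^{j-1},\qquad q(\omega)=\min\{p\omega,\ t(\omega)^{-2}\},\qquad\omega_0=\min\{\max(\delta^2,\bar u^2),\tfrac12\},$$
$$N(u)=\sup_{\omega_0\le\omega\le1-\epsilon}\frac{q(\omega)}{S(\omega)}.$$

**Remark 4 (Reading the Formula)** *An estimate with squared overlap $\omega$, together with $n$ new samples, lets one observe each $u_i$ with precision $nS(\omega)$. Used linearly, this observation improves the overlap once its precision exceeds $p\omega$. After thresholding, it does so once the precision exceeds $t(\omega)^{-2}$. Thus $N(u)$ is the cost of the worst bottleneck above the starting level $\omega_0$. The number $q(1-\epsilon)\le p$ serves as the effective sparsity of $u$.*

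## 3. Learning the Index from Finite Samples

Let $\mathcal T$ be the first $\lfloor\log p\rfloor$ functions in a fixed enumeration of $\{\cos\theta y,\sin\theta y:\theta\in\mathbb Q\}$. Below, to *guess* a quantity means to try all its values on a grid of polynomial size. Case distinctions that depend on $u$ are guessed too. The constant $C_1$ depends only on $k$.

**Algorithm 1** Learn-Index$(\text{data},k,\epsilon,\gamma)$

1. Guess the $k$ largest coordinates. Split the others at random into $k$ blocks, trying $\lceil\log p\rceil$ splits. Set $\omega=\omega_0$, and $w_B=\mathbf 1_B/\sqrt p$ for each block $B$.
2. Repeat $O(1/\gamma)$ times, with a fresh batch of data each time:
   - Guess $j\le k$ and $T\in\mathcal T$.
   - For each block $B$, choose an *anchor* $F$ by the first rule that applies.
     - (a) If $j=1$, take $F=1$.
     - (b) If $\omega>C_1\delta^2$, take the product of $\langle w_{B'},x\rangle$ over $j-1$ other blocks $B'$.
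     - (c) If $\|u\|_\infty\ge p^{-1/4}$, take $h_{j-1}$ of the largest coordinate, guessing its coefficients, or take the product of the $j-1$ largest coordinates.
     - (d) Otherwise, estimate all blocks by the spectral method of Lemma 12 and leave the loop.
   - Estimate $M_B=\mathbb E[T(y)F(x)x_B]$. Use the sample mean if $q(\omega)=p\omega$, and thresholded coordinatewise medians of means otherwise.
   - Let $w_B$ be the normalized estimate. Guess the new $\omega$, or leave the loop.
3. Rescale the blocks by guessed scalars, concatenate them and normalize. This gives one candidate per sequence of guesses.
4. Return the candidate $v$ with the largest held-out estimate of $\max_{T\in\mathcal T}|\mathbb E[T(y)V_v(x)]|$. Here $V_v(x)=\sum\prod_{r=1}^kv_{i_r}x_{i_r}$, summed over distinct $i_1,\dots,i_k$.

The analysis has three parts:

1. Choice of degree: for a suitable $j$, the leading term in Lemma 1 dominates.
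2. Progress: each round multiplies $\omega$ or $1/t(\omega)$ by a fixed power of $p$.
3. Selection: the held-out score is nearly proportional to $|\langle u,v\rangle|^k$.

**Theorem 5** *Under Assumptions 1–4, suppose $n\ge p^\gamma N(u)$. Algorithm 1 runs in time polynomial in $p$. With probability $1-o(1)$, it returns a unit vector $\hat u$ with $\langle\hat u,u\rangle^2\ge1-3\epsilon$.*

## 4. A Matching Lower Bound

An estimator $v\in\mathbb R^p$ has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ samples. This class contains all polynomials of degree $D$ in the covariates and in arbitrary bounded transformations of the responses.

Let $u_\pi$ be a uniformly random permutation of $u$, and generate the data with index $u_\pi$. The estimator may depend on $u$, $\nu$ and $\ell$.

**Theorem 6** *Under Assumptions 1–3, let $D$ be at most a fixed power of $\log p$. If $\omega_0\le\omega\le p^{-\gamma}$ and $n\le p^{-\gamma}q(\omega)/S(\omega)$, then every $v$ of degree at most $D$ satisfies*
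$$\mathbb E\langle v,u_\pi\rangle\le L\sqrt\omega\,(\mathbb E\|v\|^2)^{1/2}.$$
*In particular, if $N(u)\ge p^\gamma q(1-\epsilon)$ and $n\le p^{-\gamma}N(u)$, then*
$$\mathbb E\langle v,u_\pi\rangle\le p^{-\gamma/(3k)}(\mathbb E\|v\|^2)^{1/2}.$$

In the excluded case, Theorem 5 already uses at most $p^{2\gamma}$ times the effective sparsity.

## 5. When Is the Gaussian Answer Universal?

**Corollary 7 (Worst Case)** *Under Assumptions 1–3, $p^{\max(1,k/2)+\gamma}$ samples suffice in polynomial time. For $k\ge3$ and every $\nu$, this exponent is optimal among estimators of polylogarithmic degree.*

**Theorem 8 (Dense Indices)** *Let $k\ge2$, $\|u\|_\infty\lesssim p^{-1/2}$ and $\sum_iu_i=0$.*

1. *If $|\kappa_3\sum_iu_i^3|\lesssim p^{-3/4}$, then $N(u)\asymp p^{k/2}$.*
2. *If $|\kappa_3\sum_iu_i^3|\asymp p^{-1/2}$, then $N(u)\asymp p^{(k+1)/3}$ when $3\nmid k$, and $N(u)\asymp p^{k/3+1/2}$ when $3\mid k$.*

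| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Exponent without skewness | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 |
| Exponent with skewness | 1 | 3/2 | 5/3 | 2 | 5/2 | 8/3 | 3 |

For flat sparse indices, every non-Gaussian $\nu$ changes the exponent once $k$ is large enough.

**Theorem 9 (Sparse Indices)** *Let $u$ have $s$ entries equal to $s^{-1/2}$, where $s\le\sqrt p$ and $s\to\infty$. For Gaussian $\nu$, $N(u)\asymp s^k$. Otherwise, let $m\ge3$ be least with $\kappa_m\ne0$. Then*
$$s^{\,k-2(k-1)/m}\lesssim N(u)\lesssim s^{\,k-2\lfloor(k-1)/m\rfloor}.$$

**Theorem 10 (Universal Links)** *The following are equivalent for a link:*

1. *For every $\nu$, the quantity $N(u)$ is within a constant factor of its Gaussian value, uniformly over $u$ satisfying Assumption 3.*
2. *Either $k\le2$, or $k=3$ and $\Gamma_4=0$.*

**Remark 11 (Connections to Sparse Phase Retrieval)** *For $k=2$ and every $\nu$, the formula reads $N(u)\asymp\sup_\omega\min\{p,1/(\omega\,t(\omega)^2)\}$. Suppose $u_i^2\propto i^{-\beta}$ on $s\le\sqrt p$ coordinates, with $0\le\beta<1/2$. Then $m_r\asymp(r/s)^{1-\beta}$ and $N(u)\asymp\max_{r\le s}r/m_r^2\asymp s^{2-2\beta}$. This interpolates between the familiar quadratic barrier and the linear rate.*

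## 6. Conclusion and Future Work

With independent covariates, the sample exponent depends jointly on the link, the cumulants of $\nu$ and the entries of $u$. The error in the central limit theorem carries usable signal, and $N(u)$ measures how much.

The results have limits. The lower bound concerns low-degree estimators and is not a proof against all polynomial-time algorithms. The bounds match only up to $p^{\pm\gamma}$, and the degree of the running time grows as $\gamma$ shrinks. The accuracy is fixed, and $\delta_0$ depends on it. It would be interesting to know whether gradient descent attains $N(u)$, and to find the corresponding formula for multi-index models.

## Appendix A. Missing Proofs from Section 2

**Proof of Lemma 1.** Let $I$ be the support of $\alpha$. Put
$$\Psi(\xi)=\mathbb E\Big\langle T,\ell\Big(\xi+\sum_{i\notin I}u_ix_i\Big)\Big\rangle,$$
which has bounded derivatives. The polynomial $h_{\alpha_i}$ is orthogonal to lower degrees. So Taylor's formula with integral remainder, applied in each coordinate of $I$, gives
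$$\mathbb E[T(y)h_\alpha(x)]=u^\alpha\,\mathbb E\Big[\Psi^{(j)}\Big(\sum_{i\in I}\tau_iu_ix_i\Big)\prod_{i\in I}\frac{x_i^{\alpha_i}h_{\alpha_i}(x_i)}{\alpha_i!}\Big],$$
where the $\tau_i\sim\mathrm{Beta}(1,\alpha_i)$ are independent. Expand $\Psi^{(j)}$ at $0$ to order $2k$. This gives a formula of the claimed shape, with $\Psi^{(j+b)}(0)$ in place of $\langle T,\Lambda_{j+b}\rangle$.

Next, $\langle T,\Lambda_l\rangle=\mathbb E\Psi^{(l)}(\sum_{i\in I}u_ix_i)$. Expand this at $0$ as well. The coefficient of $\Psi^{(l+b)}(0)$ is homogeneous of degree $b$ in $u_I$, and it equals $1$ for $b=0$. Inverting this triangular system and substituting proves the claim. ∎

**Proof of Lemma 2.** Multiply $F_1$ and $F_2$ by a cutoff that equals $1$ for $|z|\le J\log p$ and vanishes for $|z|\ge J\log p+1$. Choose it with $j$-th derivative at most $(CJ)^j$ for $j\le J+3$. By subgaussian tails, this changes the correlation and each $\mathbb EF_1^{(j)}(Z)$ by at most $L^Jp^{-J}\le(L\rho)^J$. Integration by parts now gives
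$$\int\|\hat F_i(\theta)\|(1+|\theta|)^{J+1}d\theta\le L^J.\tag{2}$$

Write $Z'=\langle u',x\rangle$. Since $|\kappa_m|\le C^mm!$, for $|\theta|,|\theta'|\le c/\rho$ we have
$$\mathbb Ee^{i\theta Z+i\theta'Z'}=\mathbb Ee^{i\theta Z}\,\mathbb Ee^{i\theta'Z'}\exp\Big(\sum_{a,b\ge1}\kappa_{a+b}\langle u^{\circ a},u'^{\circ b}\rangle\frac{(i\theta)^a(i\theta')^b}{a!\,b!}\Big).$$
The series is bounded by $1$ on that complex polydisc.

Fix a real $|\theta'|\le c/\rho$. Cauchy's estimates give coefficients $|d_j(\theta')|\le e(\rho/c)^j$ such that
$$\Big|\mathbb Ee^{i\theta Z+i\theta'Z'}-\mathbb Ee^{i\theta Z}\sum_{j\le J}d_j(\theta')(i\theta)^j\Big|\le(C\rho|\theta|)^{J+1}$$
for $|\theta|\le c/(2\rho)$. The same bound holds for larger real $\theta$, by bounding each term separately.

Integrate against $\hat F_1(\theta)$ and $\hat F_2(\theta')$. The polynomial terms produce the quantities $\mathbb EF_1^{(j)}(Z)$, which have norm at most $(L\rho)^J$. By (2), the error term and the region $|\theta'|>c/\rho$ also contribute at most $(L\rho)^J$. ∎

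## Appendix B. Missing Proofs from Section 3

### B.1. The Spectral Step

**Lemma 12** *Let $2\le j\le k$ and $|T|\le1$, and let $B_1,\dots,B_j$ be disjoint. Put $X=x_{B_2}\otimes\dots\otimes x_{B_j}$ and $M=\mathbb E[T(y)x_{B_1}X^\top]$. Let $M_1,M_2$ be independent empirical versions of $M$, each from $n'$ samples, where $p\le n'\le p^{k+1}$. With probability $1-o(1)$,*
$$\|M_1M_2^\top-MM^\top\|\le L\big(\|M\|_F\sqrt{p/n'}+p^{j/2}/n'\big).$$

The spectral method returns the top left singular vector of $M_1M_2^\top$.

**Proof** Put $E_i=M_i-M$. Fix a matrix $H$ and let $Y=T(y)x_{B_1}X^\top H$. Independence of the blocks gives
$$\mathbb EYY^\top\preceq\|H\|_F^2I,\qquad\mathbb EY^\top Y\preceq pH^\top H.$$
The subgaussian moment bound, applied block by block, gives $(\mathbb E\|Y\|^r)^{1/r}\le(Cr)^{k/2}\sqrt p\,\|H\|_F$. Use this with $r=\log p$ in Fact 2, and then apply Markov's inequality. With probability $1-o(1)$,
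$$\|E_iH\|\le L\big(\|H\|_F+\sqrt p\,\|H\|\big)/\sqrt{n'}.\tag{3}$$

Taking $H=M^\top$ bounds the two cross terms. Taking $H=I$ gives $\|E_2\|\le Lp^{(j-1)/2}/\sqrt{n'}$, and hence $\|E_2\|_F\le Lp^{j/2}/\sqrt{n'}$. Finally, condition on $E_2$ and apply (3) to $E_1$ with $H=E_2^\top$. ∎

### B.2. Proof of Theorem 5

Put $\eta=\gamma/5$. Since $1\lesssim N(u)\lesssim p^{\max(1,k/2)}$, we may discard samples so that $n\le p^{k+1}$. Each batch has $n'\asymp n$ samples. There are boundedly many guesses, so there are polynomially many candidates. We exhibit one successful sequence of guesses. A fine enough polynomial grid makes all rounding errors $o(n^{-1/2})$, and we ignore them.

**The blocks.** With probability at least $1/2$, a random split has both of the following properties for every block $B$:

- (i) Whenever $m_r>C_1\delta^2$, the $r$ largest coordinates put squared mass at least $m_r/(4k)$ in $B$. In particular, $\|u_B\|^2\ge1/(4k)$.
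- (ii) If $\bar u^2>C_1\delta^2$, then $|\langle\mathbf 1_B,u\rangle|/\sqrt p\ge|\bar u|/(2k)$.

For (i), the mass in question has mean at least $3m_r/(4k)$ and variance at most $\delta^2m_r$. It is therefore below $m_r/(2k)$ with probability at most $16k^2\delta^2/m_r$. Apply this at the first $r$ with $m_r>2^lC_1\delta^2$, and sum over $l\ge0$ and over blocks. For (ii), apply Chebyshev's inequality: $\langle\mathbf 1_B,u\rangle$ has variance at most $1$, while $\sqrt p\,|\bar u|\ge p^{1/4}$.

So with probability $1-o(1)$, one of the splits tried has both properties. Fix such a split.

**The invariant.** Call $w$ *clean* if $\|w\|\le1$, $|\langle w,u\rangle|\ge\delta$, and
$$|\langle w,u^{\circ b}\rangle|\le4\delta^{b-1}|\langle w,u\rangle|\qquad(2\le b\le2k+1).$$
We maintain a level $\omega\in[\omega_0,1-\epsilon]$ with the following property: if $\omega>C_1\delta^2$, then every $w_B$ is clean and $\langle w_B,u\rangle^2\gtrsim\omega$. This holds at the start by (ii), because $p^{-1/2}\sum_i|u_i|^b\le\delta^b$ for $b\ge2$.

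**The degree and the transformation.** Let $A$ be a large constant. Choose $j\le k$ to maximize $A^{2j}\lambda_j^2\omega^{j-1}$. Then $\lambda_j^2\omega^{j-1}\gtrsim S(\omega)$.

Since $\omega\ge\delta^2$, we have $\lambda_l\delta^{l-j}\le\lambda_j/A$ for $j<l\le k$. In particular $\lambda_j\ge c\delta^{k-j}$. As all the $\lambda_l$ involved are bounded, it follows that
$$\sum_{b=1}^{2k}\lambda_{j+b}\delta^b+\delta^k\le C(A^{-1}+\delta)\lambda_j.\tag{4}$$

By Fact 1, $\Lambda_j$ lies within $O(\delta^k)$ of the fixed space $\mathrm{span}(\Gamma_1,\dots,\Gamma_{4k})$. Trigonometric functions with rational frequencies span a dense subspace of $\mathcal H$, so finitely many of them control the norm on this space. Hence, for large $p$, some $T\in\mathcal T$ has $|\langle T,\Lambda_j\rangle|\ge c\lambda_j$.

The constants $c$ and $C$ here do not depend on $A$. Below, $\epsilon'$ denotes a quantity of size $O(A^{-1}+\delta)$. We make it as small as needed by the choice of $A$ and $\delta_0$.

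**Case (d).** Here $\omega\asymp p^{-1/2}$ and $q(\omega)\ge\sqrt p$, so $n'\ge p^{j/2+4\eta}/\lambda_j^2$. By Lemma 1 and (4), the matrix $M$ of Lemma 12 equals
$$\langle T,\Lambda_j\rangle\,u_{B_1}(u_{B_2}\otimes\dots\otimes u_{B_j})^\top$$
up to entrywise relative error $\epsilon'$. The error in Lemma 12 is $o(\lambda_j^2)$. So the spectral method returns $\pm u_{B_1}/\|u_{B_1}\|$ up to error $O(\epsilon')+o(1)$. Doing this for every block ends the loop.

**Cases (a)–(c).** We claim that there is a scalar $\beta=\beta_B$ with $\beta^2\gtrsim\lambda_j^2\omega^{j-1}$ and
$$|(M_B)_i-\beta u_i|\le\epsilon'|\beta u_i|\qquad(i\in B).\tag{5}$$
In cases (a) and (c) this follows directly from Lemma 1 and (4). Assumption 4 guarantees that one of the two anchors in (c) works.

In case (b), contract the formula of Lemma 1 against the vectors $w_{B'}$, and put $\Pi=\prod_{B'}\langle w_{B'},u\rangle$.

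- The leading term is $u_i\Pi\langle T,\Lambda_j\rangle$.
- By cleanness, term $b$ is $O(|u_i\Pi|\,\delta^b\lambda_{j+b})$.
- The remainder is $O(|u_i|\delta^{2k+1})$, because $\sum_l|(w_{B'})_lu_l|\le1$. Since $|\Pi|\ge\delta^{k-1}$, this is $O(|u_i\Pi|\delta^k)$.

Now (4) gives (5).

By the definition of $N(u)$, we have $n'\beta^2\ge p^{4\eta}q(\omega)$. Also, $F$ is independent of $x_B$ and $\mathbb EF^2\le1$. So $T(y)F(x)x_B$ has covariance at most $I$.

*Linear step, $q(\omega)=p\omega$.* Let $\xi$ be the error of the sample mean. By Markov's inequality, with probability $1-o(1)$,
$$\|\xi\|^2\le\beta^2p^{-3\eta}/\omega,\qquad|\langle\xi,u^{\circ b}\rangle|=o(|\beta|\delta^{b-1})\quad(1\le b\le2k+1).$$
If $\omega\ge p^{-2\eta}$, then $(M_B+\xi)/\beta$ is within $\epsilon'+o(1)$ of $u_B$, and we stop. Otherwise, by (5), the normalized estimate is clean and has squared overlap at least $c\min(1,p^{3\eta}\omega)$. We move to level $p^\eta\omega$.

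*Thresholding step, $q(\omega)=t(\omega)^{-2}$.* Put $t'=p^{-\eta}t(\omega)$. With probability $1-o(1)$, medians of means estimate all coordinates of $M_B$ to within $O(\sqrt{\log p/n'})=o(|\beta|t')$. Keep the estimates of size at least $|\beta|t'/2$. Every coordinate of $B$ with $|u_i|\ge t'$ is kept, and every kept coordinate has relative error at most $\epsilon'+o(1)$.

Let $\omega'=\sum_{|u_i|\ge t'}u_i^2$, which exceeds $\omega$. If $\omega'>1-\epsilon$, we stop. Otherwise we move to level $\omega'$, where $t(\omega')<t'$. The kept estimates have the signs of $\beta u_i$. Together with (i), this restores the invariant.

**Termination.** Throughout, $p^{-1/2}\le\omega\le1$ and $\epsilon/p\le t(\omega)^2\le1$. Each round multiplies $\omega$ or $1/t(\omega)$ by at least $p^\eta$, and it decreases neither. So the loop stops within $O(1/\eta)$ rounds.

The rescaled output has squared distance at most $\epsilon+k\delta^2+O(\epsilon'^2)+o(1)\le2\epsilon$ from $u$. Thus some candidate $v$ has $\langle v,u\rangle^2\ge1-2\epsilon$.

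**Selection.** For a unit vector $v$ we have $\mathbb EV_v^2\le k!$. Lemma 1 gives
$$\mathbb E[T(y)V_v(x)]=\langle T,\Lambda_k\rangle\langle u,v\rangle^k+O(\delta),$$
since tuples with a repeated index contribute $O(\sum_iu_i^2v_i^2)=O(\delta^2)$ to $\langle u,v\rangle^k$. Also $\max_T|\langle T,\Lambda_k\rangle|\ge c$. Medians of means estimate all the scores to within $o(1)$, because $n'\gtrsim p^\gamma$. For small $\delta_0$, the maximizer therefore has squared overlap at least $1-3\epsilon$. ∎

## Appendix C. Missing Proofs from Section 4

### C.1. Reduction to Cumulants

Let $\mathbb Q=\nu^{\otimes p}\otimes P_0$. Given $\pi$, a sample $X=(x,y)$ has density $f_\pi(X)=\ell(\langle u_\pi,x\rangle)(y)\ge c$ with respect to $\mathbb Q$. For any law of $\pi$, define the $\mathbb R^p$-valued joint cumulant
$$K_d(X_1,\dots,X_d)=\mathrm{cum}_\pi\big(u_\pi,f_\pi(X_1),\dots,f_\pi(X_d)\big).$$

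**Lemma 13** *If $v$ has degree at most $D$, then*
$$(\mathbb E\langle v,u_\pi\rangle)^2\le\mathbb E\|v\|^2\sum_{d=0}^D(n/c)^d\|K_d\|^2_{L^2(\mathbb Q^d)}.$$

**Proof** For $I\subseteq[n]$ put $W_I=K_{|I|}(X_I)/\prod_{i\in I}f_\pi(X_i)$, and let $W=\sum_{|I|\le D}W_I$.

The integral $\int f_\pi\,d\mathbb Q=1$ does not depend on $\pi$, so $K_d$ integrates to zero in each argument. Hence, given $\pi$, $W_I$ has mean zero in each $X_i$ with $i\in I$. The $W_I$ are therefore orthogonal, and $\mathbb E\|W\|^2$ is at most the stated sum.

Suppose $v$ depends only on $X_U$, where $|U|\le D$. Terms with $I\not\subseteq U$ vanish in $\mathbb E\langle v,W\rangle$, so
$$\mathbb E\langle v,W\rangle=\int\Big\langle v,\sum_{I\subseteq U}K_{|I|}(X_I)\,\mathbb E_\pi\!\!\prod_{i\in U\setminus I}\!\!f_\pi(X_i)\Big\rangle d\mathbb Q^U=\mathbb E\langle v,u_\pi\rangle.$$
The last step is the moment recursion of Fact 4. Linearity and the Cauchy–Schwarz inequality finish the proof. ∎

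### C.2. Cumulants of a Random Permutation

Fix $\omega$ as in Theorem 6, and write $t=t(\omega)$ and $q=q(\omega)$. Let $r$ be least with $m_r>\omega$. Condition on the positions of the $r-1$ largest entries. By the Cauchy–Schwarz inequality, it is enough to prove the theorem under this conditioning.

The remaining entries form a vector $w$ of length $p'$, which is uniformly permuted. Since $(r-1)/p\le m_{r-1}\le\omega$, we have
$$p'\ge p/2,\qquad\|w\|_\infty=t,\qquad p't^2\ge\|w\|^2\ge1/2.$$
The definitions also give
$$t^2\le\min(\omega,1/q),\qquad1/p\le\min(\omega^2,\omega/q),\qquad\omega q\ge1.\tag{6}$$

**Lemma 14** *Let $a_1,\dots,a_b\ge1$ have sum $a$, and let $b\le p'/2$. Then*
$$\|\mathrm{cum}(u_\pi^{\circ a_1},\dots,u_\pi^{\circ a_b})\|_F^2\le(Cb)^{Cb}\,\omega^a(\omega q)^{-(b-1)}.$$

**Proof** For $b=1$, the left side is at most $\omega^a+(\sum_iw_i^a)^2/p'$. The second term is $O(\bar u^2+\omega)$ if $a=1$, and $O(t^{2a-4}/p)$ otherwise. Both are $O(\omega^a)$.

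For $b\ge2$, only the permuted positions contribute. We claim that an entry involving $e$ distinct positions has size at most
$$C_b\,t^{a-2}(p')^{-e},\qquad C_b=6^{b-1}((b-1)!)^2.$$
We argue by induction on $b$.

*Two arguments $Y,Y'$ share a position.* For $b=2$, the Cauchy–Schwarz inequality gives the bound $t^{a-2}/p'$. For $b\ge3$, let $\mathcal R$ denote the other arguments. Fact 4 gives
$$\mathrm{cum}(Y,Y',\mathcal R)=\mathrm{cum}(YY',\mathcal R)-\sum_{\mathcal R=\mathcal R_1\sqcup\mathcal R_2}\mathrm{cum}(Y,\mathcal R_1)\,\mathrm{cum}(Y',\mathcal R_2).$$
A first-order factor with power $a_i$ is at most $t^{a_i}$. If both factors have order at least two, their numbers of positions sum to at least $e+1$. This supplies a spare factor $1/(p't^2)\le2$. Since $\binom{b-2}iC_{i+1}C_{b-1-i}\le C_{b-1}$, the total is at most $3(b-1)C_{b-1}t^{a-2}(p')^{-e}$.

*All positions are distinct.* The sum of $w_{\pi(i)}^{a_b}$ over all positions $i$ is constant, so the cumulants sum to zero over the last index. By exchangeability, the entry equals $-1/(p'-b+1)$ times a sum of $b-1$ entries of the previous kind, each with $b-1$ positions. This gives the constant $6(b-1)^2C_{b-1}=C_b$, which proves the claim.

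At most $b^b(p')^e$ entries involve $e$ positions. So the squared norm is at most $(Cb)^{Cb}t^{2a-4}/p$. Finally, by (6),
$$t^{2(b-2)}\,t^{2(a-b)}/p\le q^{-(b-2)}\,\omega^{a-b}\,\omega/q=\omega^a(\omega q)^{-(b-1)}.\qquad∎$$

### C.3. Proof of Theorem 6

We may assume $D\ge1$. Note that $n\le p^{k+1}$. Put $J=\lceil6(k+2)D/\gamma\rceil$.

Define the Appell polynomials of $Z$ by $e^{\theta z}/\mathbb Ee^{\theta Z}=\sum_jA_j(z)\theta^j$. They satisfy $A_j'=A_{j-1}$, $\mathbb EA_j(Z)=\mathbf 1\{j=0\}$ and $|A_j(z)|\le C^j(1+|z|)^j$. Write
$$\ell=P+R,\qquad P=\sum_{j\le J}\Lambda_jA_j.$$
Then $\mathbb ER^{(j)}(Z)=0$ for $j\le J$. The law of $Z$ is unchanged by permuting $u$, so the same $P$ and $R$ serve for every $\pi$. Let $f_\pi=P_\pi+R_\pi$ be the corresponding decomposition in $L^2(\mathbb Q)$.

**The polynomial part.** Let $K_d^P$ be $K_d$ with $P_\pi$ in place of $f_\pi$. The term $j=0$ does not depend on $\pi$ and drops out. The generating function factors over coordinates, so
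$$A_j(\langle u_\pi,x\rangle)=\sum_b\frac1{b!}\sum_{\substack{a_1+\dots+a_b=j\\a_l\ge1}}\ \sum_{i_1,\dots,i_b\text{ distinct}}\ \prod_{l=1}^b(u_\pi)_{i_l}^{a_l}\,A^\nu_{a_l}(x_{i_l}).$$
Here $A_a^\nu$ are the Appell polynomials of $\nu$. For $a\geq1$ they have mean zero and $L^2$ norm at most $C^a$. Products over different index sets are orthogonal. So each of the at most $2^j$ inner sums is a fixed linear image of $u_\pi^{\circ a_1}\otimes\dots\otimes u_\pi^{\circ a_b}$, under a map of norm at most $L^j$.

Expand $K_d^P$ multilinearly, and fix the degrees $j_1,\dots,j_d$. Call each tensor factor a *slot*, counting the first argument $u_\pi$ as one slot. There are at most $1+\sum_ij_i\le L$ slots.

By Fact 4, the cumulant is a sum over the partitions of the slots that connect all $d+1$ arguments. Each term is a tensor product of cumulants covered by Lemma 14. If the parts have sizes $b_1,b_2,\dots$, connectedness forces $\sum_l(b_l-1)\ge d$. Since $\omega q\ge1$, the squared norm of the term is at most
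$$L^{1+\sum j_i}\,\omega^{1+\sum j_i}(\omega q)^{-d}=L^{1+\sum j_i}\,\omega\prod_{i=1}^d\frac{\omega^{j_i-1}}q.$$
There are at most $L^{1+\sum j_i}$ partitions. Summing gives
$$\|K_d^P\|\le L\sqrt\omega\Big(q^{-1/2}\sum_{j=1}^JL^j\lambda_j\omega^{(j-1)/2}\Big)^d\le L\sqrt\omega\,\big(LS(\omega)/q\big)^{d/2}.\tag{7}$$
In the last step, the terms $j>k$ are dominated by a geometric series. This uses $\lambda_j\le L^j$, $\omega\le p^{-\gamma}$ and $\lambda_k\asymp1$.

**The remainder.** Let $\pi'$ be an independent copy of $\pi$ under the same conditioning. We claim that, with probability at least $1-p^{-2J^2}$, the pair $u_\pi,u_{\pi'}$ satisfies the hypothesis of Lemma 2 with $\rho=L\sqrt\omega$.

For $a+b\le\log p$, Lemma 14 shows that $\langle u_\pi^{\circ a},u_{\pi'}^{\circ b}\rangle$ has mean $O(\omega^{(a+b)/2})$. By Fact 3, with the required probability all the deviations are at most
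$$L\big(t^{a+b-2}p^{-1/2}+t^{a+b}\big)\le L\omega^{(a+b)/2}.$$
For $a+b>\log p$, the inner product is always at most $\omega^{(a+b-2)/2}\le(e\sqrt\omega)^{a+b}$. This proves the claim.

On this event, Lemma 2 bounds each of $|\langle R_\pi,R_{\pi'}\rangle|$, $|\langle R_\pi,f_{\pi'}\rangle|$ and $|\langle f_\pi,R_{\pi'}\rangle|$ by $p^{-\gamma J/3}$. Since $\|f_\pi\|\le C$, also $|\langle P_\pi,P_{\pi'}\rangle|\le C$. Off the event, all these inner products are at most $p^J$.

Replace the arguments $f_\pi$ by $P_\pi$ one at a time. This writes $K_d-K_d^P$ as a sum of $d$ cumulants, each with one argument $R_\pi$. Each such cumulant is a signed sum of at most $L^d$ tensor products of moment tensors. The squared norm of a moment tensor is the expectation, over $\pi$ and $\pi'$, of the product of the corresponding inner products. Therefore
$$\|K_d-K_d^P\|^2\le L^dp^{-\gamma J/3}\le L^dp^{-2(k+2)D}\qquad(1\le d\le D).\tag{8}$$

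**Conclusion.** By (7) and (8), the sum in Lemma 13 is at most
$$L\omega\sum_{d\ge0}\big(LnS(\omega)/q\big)^d+1/p\le L\omega.$$
This proves the first statement.

For the second, choose $\omega$ with $q(\omega)/S(\omega)\ge N(u)/2$. Since $q$ is nondecreasing, $c\,\omega^{k-1}\le S(\omega)\le2p^{-\gamma}$. Hence $k\ge2$ and $\omega\le p^{-\gamma/k}$ for large $p$. Apply the first statement with $\gamma/k$ in place of $\gamma$. ∎

## Appendix D. Missing Proofs from Section 5

Put $a_m=\kappa_m\sum_iu_i^m/m!$. If $\|u\|_\infty\lesssim s^{-1/2}$, then $|a_m|\lesssim s^{1-m/2}$. Fact 1 gives
$$\Lambda_j=\sum_{d=k-j}^{6k}e_d\,\Gamma_{j+d}+O(s^{-k})\qquad(1\le j\le k).\tag{9}$$
Here $e_d$ is a linear combination of monomials $a_{m_1}\cdots a_{m_r}$ with $\sum_lm_l=d$. The square of such a monomial is $O(s^{-(d-2r)})$.

**Lemma 15** *Suppose $s\to\infty$, $\|u\|_\infty\lesssim s^{-1/2}$, $a_l=0$ for $3\le l<m$, and $|a_m|\asymp s^{1-m/2}$. Then*
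$$\lambda_j^2\lesssim s^{-\lceil(k-j)(1-2/m)\rceil}\qquad(1\le j\le k),$$
*and the two sides have the same order when $m\mid k-j$.*

**Proof** A nonzero monomial in (9) has $r\le d/m$ and $d\ge k-j$. So the integer $d-2r$ is at least $(k-j)(1-2/m)$. If $m\mid k-j$, equality holds only for the monomial $a_m^{(k-j)/m}$, which multiplies $\Gamma_k\ne0$. ∎

**Proof of Theorem 8.** Here $\omega_0=p^{-1/2}$ and $q(\omega)\asymp p\omega$. So
$$N(u)\asymp\frac p{\inf_\omega\Theta(\omega)},\qquad\Theta(\omega)=\sum_{j=1}^k\lambda_j^2\omega^{j-2}.$$

In case 1, $|a_m|\lesssim p^{-m/4}$ for all $m\ge3$. So $\lambda_j^2\lesssim p^{-(k-j)/2}$ by (9), and $\Theta(p^{-1/2})\lesssim p^{-(k-2)/2}$. The term $j=k$ gives the matching lower bound for every $\omega$.

In case 2, Lemma 15 applies with $m=3$.

- Suppose $3\nmid k$. Every term of $\Theta(p^{-1/3})$ is $O(p^{-(k-2)/3})$. If $k\equiv2\pmod3$, the term $j=2$ matches this for every $\omega$. If $k\equiv1\pmod3$, the term $j=1$ is at least this large for $\omega\le p^{-1/3}$, and the term $j=4$ is for $\omega\ge p^{-1/3}$. Hence $N(u)\asymp p^{(k+1)/3}$.
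- Suppose $3\mid k$. Term $j$ of $\Theta(p^{-1/2})$ is $O(p^{-k/3+\lfloor j/3\rfloor-j/2+1})$, which is $O(p^{-k/3+1/2})$. The term $j=3$ is at least this large for every $\omega$. Hence $N(u)\asymp p^{k/3+1/2}$. ∎

**Proof of Corollary 7.** For $k=1$, Assumption 4 is automatic and $N(u)\lesssim p$, so Theorem 5 applies. For $k\ge2$, run the spectral step with $j=k$, followed by the selection step. Lemma 1 gives relative error $O(\delta)$, and Lemma 12 needs $p^{k/2+\gamma}$ samples. No anchor is used.

For the lower bound, take $u$ with $\lfloor p/2\rfloor$ entries of each sign, all of equal size. Apply Theorems 8 and 6. ∎

**Proof of Theorem 9.** Here $\omega_0=1/s$ and $q\equiv s$, so $N(u)=(\sum_j\lambda_j^2s^{-j})^{-1}$. For Gaussian $\nu$, only $j=k$ contributes.

Otherwise $m$ exists, because a subgaussian law is determined by its cumulants. Lemma 15 bounds term $j$ by $O(s^{-k+2(k-j)/m})$. This bound is largest at $j=1$, and it is attained at $j=k-m\lfloor(k-1)/m\rfloor$. ∎

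**Proof of Theorem 10.** Fact 1 gives $\Lambda_j=\Gamma_j+a_3\Gamma_{j+3}+O(\|u\|_\infty^2)$, with $|a_3|\lesssim\|u\|_\infty$. Under condition 2, this implies $\lambda_j\lesssim\|u\|_\infty^{k-j}$ for $1\le j\le k$. So $S(\omega)\asymp\omega^{k-1}$ for all $\omega\ge\omega_0$, whatever $\nu$ is.

Conversely, take $\kappa_3\ne0$ and the vector of Theorem 9. If $k\ge4$, that theorem gives $N(u)\lesssim s^{k-2}$. If $k=3$ and $\Gamma_4\ne0$, then $\lambda_1\asymp s^{-1/2}$, so $N(u)\lesssim s^2$. In both cases the Gaussian value $s^k$ is of larger order. ∎

## Appendix E. Standard Results

**Fact 1 (Smooth Edgeworth Expansion; Barbour, 1986)** *Define $e_d$ by the formal identity*
$$\sum_de_d\theta^d=\exp\Big(\sum_{m\ge3}\frac{\kappa_m\sum_iu_i^m}{m!}\theta^m\Big).$$
*If $F$ has bounded derivatives of all orders, then for each fixed $M$, uniformly over unit vectors $u$,*
$$\mathbb EF(Z)=\sum_{d=0}^{3M}e_d\,\mathbb EF^{(d)}(G)+O(\|u\|_\infty^{M+1}).$$
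*The constant depends only on $\nu$, $M$ and finitely many derivative bounds. So the result extends to $\mathcal H$-valued $F$ by testing against unit vectors.*

**Fact 2 (Tropp, 2016)** *For independent centered $d_1\times d_2$ random matrices $Y_i$,*
$$\mathbb E\Big\|\sum_iY_i\Big\|^2\le C\log^2(d_1+d_2)\Big(\Big\|\sum_i\mathbb EY_iY_i^\top\Big\|+\Big\|\sum_i\mathbb EY_i^\top Y_i\Big\|+\mathbb E\max_i\|Y_i\|^2\Big).$$

**Fact 3 (Albert, 2019)** *Let $(c_{il})$ be a real $m\times m$ array, let $\pi$ be a uniform permutation, and put $Y=\sum_ic_{i\pi(i)}$. With $V=m^{-1}\sum_{i,l}c_{il}^2$, for every $\tau>0$,*
$$\mathbb P\Big[|Y-\mathbb EY|>C\big(\sqrt{V\tau}+\tau\max_{i,l}|c_{il}|\big)\Big]\le Ce^{-\tau}.$$

**Fact 4 (Cumulants; Leonov and Shiryaev, 1959)** *Joint cumulants are multilinear, and those of order at least two vanish when one argument is constant. They satisfy*
$$\mathbb E\Big[Y_0\prod_{i\in U}Y_i\Big]=\sum_{I\subseteq U}\mathrm{cum}\big(Y_0,(Y_i)_{i\in I}\big)\,\mathbb E\prod_{i\in U\setminus I}Y_i.$$
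*The joint cumulant of several products equals $\sum_{\mathcal P}\prod_{B\in\mathcal P}\mathrm{cum}(B)$. The sum runs over those partitions $\mathcal P$ of all the factors that connect the products.*
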